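\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\begin{document}

\title{A short proof of the central limit theorem for smoothed\\
extreme value estimates of a Poisson boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Girard and Menneteau for
weighted sums of bias corrected cell maxima of a Poisson point process. A
probability integral transform turns each cell maximum into a maximum of
uniform variables, for which the bias correction is exact. The error made in
this replacement is negligible in $L^{1}$, and Lyapunov's theorem applies to
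what remains. The theorem is obtained in full generality, and one of its
assumptions is weakened.
\end{abstract}

\section{Introduction}

A classical problem of nonparametric statistics is to recover a set from random
points scattered inside it. In image analysis (\textsc{Korostelev} \&
\textsc{Tsybakov}~(1993)) and in the study of production frontiers
(\textsc{Deprins} \textit{et al}~(1984)), this set is often the region
\begin{equation}
S=\{(x,y)\in E\times\mathbb{R}:\;0\leq y\leq f(x)\} \label{defS}
\end{equation}
under the graph of an unknown function $f$. Following
\textsc{Geffroy}~(1964), one may cut $S$ into vertical cells and keep the
highest point of each. For Poisson observations, two developments of this idea
concern us.

\begin{enumerate}
\item[(a)] Averaging the maxima over many cells produces Gaussian limits.
\textsc{Girard} \& \textsc{Jacob}~(2004) show this for kernel weights on
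$E=[0,1]$. \textsc{Girard} \& \textsc{Menneteau}~(2005) correct each maximum by
means of the number of points in its cell, and prove a multivariate central
limit theorem for general weights on an arbitrary probability space $E$.
\textsc{Menneteau}~(2008) treats also samples of fixed size and moderate
deviations. \textsc{Girard} \& \textsc{Menneteau}~(2008) carry his results over
to non-uniform intensities, using a known quantile transformation on each
vertical line to make the process homogeneous.

\item[(b)] Cell maxima also lead to exactly unbiased estimates. For linear
functionals of a boundary with known H\"older regularity, \textsc{Rei\ss} \&
\textsc{Selk}~(2017) construct such an estimate and analyse it by optional
stopping of a compensated counting process in each cell.
\end{enumerate}

\noindent Our purpose is to simplify the proof of Theorem~1 of \textsc{Girard}
\& \textsc{Menneteau}~(2005), a paper referred to below as GM. There, each cell
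is split into a rectangle and a thin cap. The corrected maximum depends
nonlinearly on the points of both pieces, and its moments are obtained through
a lemma in eleven parts followed by a lemma in three parts.

We keep the cell whole, and apply to the heights of its points their own
distribution function. The heights become exactly uniform \emph{while the
number of points stays the same}, so that the random correction factor is not
perturbed. This has three consequences: i) the main term is exactly centered,
and no expansion of the bias is needed; ii) its law depends only on the mean
number of points in the cell; iii) the shape of the cap appears only in a
remainder, for which a first moment bound is enough.

Several ingredients come from the works above. Conditioning on the number of
points to obtain a maximum of uniform variables, and summing inverse Poisson
moments by a shift of index, are used for the rectangle in Lemma~1 of GM.
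\textsc{Girard} \& \textsc{Jacob}~(2004) conclude with Lyapunov's theorem and,
like GM, bound the effect of the cap by its height times the probability that
it is occupied. The probability integral transform is classical. It differs
from the transformation in (a) in that it depends on $f$ and makes the top of
the cell flat; up to an affine change and the orientation of the vertical axis,
it is the compensator appearing in (b).

\section{The boundary estimate}

We keep the setting and notation of GM. The function $f:E\to\mathbb{R}^{+}$ is
measurable on a probability space $(E,\mathcal{E},\nu)$, the set $S$ is given by
(\ref{defS}), and $c>0$ is a constant. For each $n\geq1$, one observes a Poisson
point process $N_{n}$ with intensity measure
\[
nc\,\mathbf{1}_{S}(x,y)\,\nu(dx)\,dy .
\]
The second coordinate of a point is called its height. Given a measurable
partition $\{I_{n,r}:1\leq r\leq k_{n}\}$ of $E$, put $\nu_{n,r}=\nu(I_{n,r})$.
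The cell $D_{n,r}=S\cap(I_{n,r}\times\mathbb{R})$ contains $N_{n,r}$ points, the
largest height among them being $Y_{n,r}^{\ast}$. With deterministic weights
$\kappa_{n,r}:E\to\mathbb{R}$, the estimate of GM is
\begin{equation}
\widehat{f}_{n}(x)=\sum_{r=1}^{k_{n}}\nu_{n,r}\kappa_{n,r}(x)
\left(1+\frac{1}{N_{n,r}}\right)Y_{n,r}^{\ast}. \label{defest}
\end{equation}
For an empty cell, both $Y_{n,r}^{\ast}$ and $(1+1/N_{n,r})Y_{n,r}^{\ast}$ are
taken to be $0$.

\section{Main results}

Write $m$ and $M$ for the $\nu$-essential infimum and supremum of $f$ on $E$,
and $m_{n,r}$ and $M_{n,r}$ for the same quantities on $I_{n,r}$. Put
\[
f_{n,r}=\frac{1}{\nu_{n,r}}\int_{I_{n,r}}f\,d\nu,\qquad
\nu_{n}=\min_{r}\nu_{n,r},\qquad
\delta_{n}=\max_{r}\nu_{n,r}(M_{n,r}-m_{n,r}),
\]
\[
\kappa_{n}(x)=\Big(\sum_{r}\kappa_{n,r}^{2}(x)\Big)^{1/2},\qquad
w_{n,r}(x)=\frac{\kappa_{n,r}(x)}{\kappa_{n}(x)} .
\]
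Throughout, $r$ ranges over $\{1,\dots,k_{n}\}$ and limits are taken as
$n\to\infty$. The assumptions involve a subset $F$ of $E$.

\begin{description}
\item[\textnormal{(H.1)}] $k_{n}\uparrow\infty$ and $n\nu_{n}\to\infty$.

\item[\textnormal{(H.2)}] $0<m\leq M<\infty$ and $n\delta_{n}\to0$.

\item[\textnormal{(H.3)}] For $x,x'\in F$, the sum
$\sum_{r}w_{n,r}(x)w_{n,r}(x')$ has a limit $\sigma(x,x')$.

\item[\textnormal{(H.4)}] For $x\in F$, $\max_{r}|w_{n,r}(x)|\to0$.

\item[\textnormal{(H.5)}] For $x\in F$,
\[
B_{n}(x):=\frac{nc}{\kappa_{n}(x)}
\Big(\sum_{r}\nu_{n,r}\kappa_{n,r}(x)f_{n,r}-f(x)\Big)\to0 .
\]

\item[\textnormal{(H$'$.6)}] For $x\in F$,
\[
\sum_{r}|w_{n,r}(x)|\,
\max\big((n\delta_{n})^{2},\;n\nu_{n}\exp(-mcn\nu_{n})\big)\to0 .
\]
\end{description}

\noindent Conditions (H.1)--(H.5) are those of GM. Their condition (H.6) is
(H$'$.6) with a third term, $\Delta_{n}=\max_{r}(M_{n,r}-m_{n,r})$, inside the
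maximum. The next statement therefore contains their Theorem~1.

\begin{theorem}
\label{TCL}Suppose that {\rm(H.1)--(H.5)} and {\rm(H$'$.6)} hold, and let
$x_{1},\dots,x_{p}\in F$. Then the vector
\[
\left\{\frac{nc}{\kappa_{n}(x_{j})}
\big(\widehat{f}_{n}(x_{j})-f(x_{j})\big):1\leq j\leq p\right\}
\]
converges in distribution to the centered Gaussian law $\mathcal{N}(0,\Sigma)$,
where the covariance matrix $\Sigma=[\sigma(x_{i},x_{j})]_{1\leq i,j\leq p}$ may
be singular.
\end{theorem}

\noindent To build confidence intervals, GM estimate $a=\int_{E}f\,d\nu$ and $c$
by
\[
\widehat{a}_{n}=\sum_{r}\nu_{n,r}\left(1+\frac{1}{N_{n,r}}\right)Y_{n,r}^{\ast},
\qquad\widehat{c}_{n}=\frac{N_{n}(S)}{n\widehat{a}_{n}},
\]
with $\widehat{c}_{n}=0$ if $\widehat{a}_{n}=0$. We recover their corollary as
well.

\begin{corollary}
\label{coro}The conclusion of Theorem~\ref{TCL} remains true with
$\widehat{c}_{n}$ in place of $c$.
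\end{corollary}

\noindent\textbf{Remark.} A bias condition free of $\Delta_{n}$ already occurs
in the theorem of \textsc{Menneteau}~(2008), where the correction is additive
and involves an estimator of $c$. We quote that result from its restatement in
\textsc{Girard} \& \textsc{Menneteau}~(2008), Proposition~1. In this form it
requires $n\nu_{n}/\log n\to\infty$ and an invertible $\Sigma$, neither of which
is assumed here.

\section{Proofs of the main results}

We write each rescaled summand of (\ref{defest}) as the sum of its target value,
a centered variable and a remainder. Lemma~\ref{mom} gives the moments of the
centered variable, and Lemma~\ref{rem} bounds the remainder. The textbook facts
(A.1)--(A.3) are stated in the Appendix.

Assume (H.1) and (H.2), and take $n$ so large that $\mu_{n}:=mcn\nu_{n}\geq1$.
The count $N_{n,r}$ is Poisson with finite mean
$\mu_{n,r}:=nc\nu_{n,r}f_{n,r}\geq\mu_{n}$. By (A.1), given $N_{n,r}$, the
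heights in $D_{n,r}$ are independent, with the continuous distribution function
\[
G_{n,r}(y)=\frac{nc}{\mu_{n,r}}\int_{I_{n,r}}\min(y,f)\,d\nu,\qquad y\geq0 .
\]
Let $V_{n,r}=G_{n,r}(Y_{n,r}^{\ast})$. Since $G_{n,r}$ is nondecreasing, (A.2)
shows that, \emph{given $N_{n,r}=q\geq1$, the variable $V_{n,r}$ is the maximum
of $q$ independent uniform variables on $[0,1]$}. Set
\[
\zeta_{n,r}=\mu_{n,r}\left[\left(1+\frac{1}{N_{n,r}}\right)V_{n,r}-1\right]
\ \text{ if }N_{n,r}\geq1,\qquad\zeta_{n,r}=0\ \text{ otherwise},
\]
and define the remainder $\rho_{n,r}$ by
\begin{equation}
nc\nu_{n,r}\left(1+\frac{1}{N_{n,r}}\right)Y_{n,r}^{\ast}
=\mu_{n,r}+\zeta_{n,r}+\rho_{n,r}. \label{dec}
\end{equation}
Each lemma concerns a single cell, so in their proofs we drop the indices from
$\mu$, $N$, $I$, $Y^{\ast}$, $V$, $\zeta$ and $\rho$.

\begin{lemma}
\label{mom}We have $\E(\zeta_{n,r})=0$, $\E(|\zeta_{n,r}|^{3})\leq168$ and
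$\max_{r}|\E(\zeta_{n,r}^{2})-1|\to0$.
\end{lemma}

\begin{proof}
Condition on $N=q\geq1$. Then $\zeta=(\mu/q)(1-T)$, where $T=(q+1)(1-V)\geq0$.
The $j$th moment of $1-V$ is
\[
\int_{0}^{1}(1-v)^{j}qv^{q-1}\,dv=\frac{j!}{(q+1)\cdots(q+j)},
\]
so $T$ has mean $1$, variance $q/(q+2)$ and third moment at most $6$. As
$|1-T|^{3}\leq1+T^{3}$, we get
\[
\E(\zeta\mid N=q)=0,\qquad
\E(\zeta^{2}\mid N=q)=\frac{\mu^{2}}{q(q+2)},\qquad
\E(|\zeta|^{3}\mid N=q)\leq\frac{7\mu^{3}}{q^{3}} .
\]
To average over $q$, compare these with $g_{j}(q)=\mu^{j}/((q+1)\cdots(q+j))$,
for which
\[
\sum_{q\geq1}g_{j}(q)\,\PP(N=q)
=\sum_{q\geq1}e^{-\mu}\frac{\mu^{q+j}}{(q+j)!}=\PP(N>j).
\]
Since $q+i\leq(i+1)q$, we have
\[
\frac{\mu^{3}}{q^{3}}\leq24\,g_{3}(q),\qquad
0\leq\frac{\mu^{2}}{q(q+2)}-g_{2}(q)
=\frac{\mu^{2}}{q(q+1)(q+2)}\leq\frac{4}{\mu}\,g_{3}(q).
\]
Hence $\E(\zeta)=0$, $\E(|\zeta|^{3})\leq7\cdot24=168$, and
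\[
1-e^{-\mu}(1+\mu+\mu^{2}/2)=\PP(N>2)\leq\E(\zeta^{2})\leq1+4/\mu .
\]
Both bounds tend to $1$ uniformly in $r$, because $\mu\geq\mu_{n}\to\infty$.
\end{proof}

\begin{lemma}
\label{rem}We have
$\E(|\rho_{n,r}|)\leq2(nc\delta_{n})^{2}+\mu_{n}e^{-\mu_{n}}$.
\end{lemma}

\begin{proof}
If $N=0$, then $\rho=-\mu$. If $N\geq1$, the identity $y-\min(y,f)=(y-f)^{+}$
gives
\[
0\leq\rho=\left(1+\frac{1}{N}\right)nc\int_{I}(Y^{\ast}-f)^{+}\,d\nu
\leq2nc\delta_{n}\,\mathbf{1}_{\{Y^{\ast}>m_{n,r}\}}\quad\text{a.s.},
\]
because $Y^{\ast}\leq M_{n,r}$ almost surely and $f\geq m_{n,r}$ $\nu$-almost
everywhere on $I$. The probability that $Y^{\ast}>m_{n,r}$ is at most the mean
number of points of the cell above $m_{n,r}$, which is
$nc\int_{I}(f-m_{n,r})\,d\nu\leq nc\delta_{n}$. Thus
$\E(|\rho|)\leq2(nc\delta_{n})^{2}+\mu e^{-\mu}$. Finally,
$\mu e^{-\mu}\leq\mu_{n}e^{-\mu_{n}}$ since $\mu\geq\mu_{n}\geq1$.
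\end{proof}

\begin{proof}[Proof of Theorem~\ref{TCL}]
For $x\in F$, (\ref{defest}) and (\ref{dec}) give
\[
\frac{nc}{\kappa_{n}(x)}\big(\widehat{f}_{n}(x)-f(x)\big)
=\sum_{r}w_{n,r}(x)\zeta_{n,r}+\sum_{r}w_{n,r}(x)\rho_{n,r}+B_{n}(x).
\]
The last term tends to $0$ by (H.5). The middle one tends to $0$ in $L^{1}$ by
Lemma~\ref{rem} and (H$'$.6). By Slutsky's lemma and the Cram\'er--Wold device,
it remains to show that, for every $t\in\mathbb{R}^{p}$,
\[
\sum_{r}u_{n,r}\zeta_{n,r}\underset{\mathcal{D}}{\rightarrow}
\mathcal{N}(0,t^{\top}\Sigma t),\qquad\text{where }
u_{n,r}=\sum_{j=1}^{p}t_{j}w_{n,r}(x_{j}).
\]
The summands are independent by (A.1) and centered by Lemma~\ref{mom}. We have
$\sum_{r}u_{n,r}^{2}\to t^{\top}\Sigma t$ by (H.3) and $\max_{r}|u_{n,r}|\to0$
by (H.4). Therefore, by Lemma~\ref{mom},
\[
\sum_{r}u_{n,r}^{2}\E(\zeta_{n,r}^{2})\to t^{\top}\Sigma t,\qquad
\sum_{r}\E(|u_{n,r}\zeta_{n,r}|^{3})
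\leq168\max_{r}|u_{n,r}|\sum_{r}u_{n,r}^{2}\to0,
\]
and Lyapunov's theorem (A.3) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
Summing (\ref{dec}) over $r$ gives
$nc(\widehat{a}_{n}-a)=\sum_{r}(\zeta_{n,r}+\rho_{n,r})$. By the two lemmas, the
terms of this sum are uniformly bounded in $L^{1}$. There are
$k_{n}\leq1/\nu_{n}=o(n)$ of them, so $\widehat{a}_{n}\to a>0$ in $L^{1}$. Since
$N_{n}(S)$ is Poisson with mean $nca$, Chebyshev's inequality shows that
$N_{n}(S)/n\to ca$ in probability. Hence $\widehat{c}_{n}\to c$ in probability,
and Slutsky's lemma ends the proof.
\end{proof}

\section{Application}

Every application of Theorem~1 and Corollary~1 of GM can be based on the proofs
above. The following moving average shows that (H$'$.6) also admits cases which
their condition (H.6) excludes.

Let $E=[0,1]$ carry the Lebesgue measure, and let $f(x)=1+x^{1/4}$ and
$F=(0,1]$. Divide $E$ into $k_{n}=\lfloor n^{9/10}\rfloor$ equal intervals and
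put $b_{n}=\lfloor k_{n}^{1/2}\rfloor$. Take $\kappa_{n,r}(x)=k_{n}/b_{n}$ for
$b_{n}$ consecutive intervals, one of which contains $x$, and
$\kappa_{n,r}(x)=0$ for the others. Then
\[
n\nu_{n}\sim n^{1/10},\qquad\Delta_{n}=k_{n}^{-1/4},\qquad
n\delta_{n}\sim n^{-1/8},
\]
which gives (H.1) and (H.2). The nonzero $w_{n,r}(x)$ equal $b_{n}^{-1/2}$, and
the windows of distinct points are eventually disjoint. So (H.3) and (H.4) hold,
with $\sigma(x,x')=\mathbf{1}_{\{x=x'\}}$. Since $f$ is Lipschitz near each
$x\in F$ and $\kappa_{n}(x)\sim k_{n}^{3/4}$, we have
$B_{n}(x)=O(nk_{n}^{-3/4}b_{n}/k_{n})=O(n^{-1/8})$, which is (H.5). Finally,
$\sum_{r}|w_{n,r}(x)|=b_{n}^{1/2}\sim n^{9/40}$, so the expression in (H$'$.6)
is $O(n^{-1/40})$. Theorem~\ref{TCL} yields
\[
c\,n^{13/40}\big(\widehat{f}_{n}(x)-f(x)\big)
\underset{\mathcal{D}}{\rightarrow}\mathcal{N}(0,1),\qquad x\in(0,1],
\]
although $\Delta_{n}\sum_{r}|w_{n,r}(x)|\to1$.

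\section{Appendix}

Besides Slutsky's lemma and the Cram\'er--Wold device, we have used three
standard facts.

\begin{description}
\item[\textnormal{(A.1)}] The restrictions of a Poisson process with finite
intensity measure $\Lambda$ to disjoint measurable sets are independent. If
$\Lambda(D)>0$ then, given that $D$ contains $q$ points, these are distributed
as $q$ independent points with law $\Lambda(\,\cdot\cap D)/\Lambda(D)$. This
holds on any measurable space (\textsc{Last} \& \textsc{Penrose}~(2017),
Theorem~5.2 and Proposition~3.8).

\item[\textnormal{(A.2)}] If a real random variable $Y$ has a continuous
distribution function $G$, then $G(Y)$ is uniform on $[0,1]$.

\item[\textnormal{(A.3)}] For each $n$, let $X_{n,1},\dots,X_{n,k_{n}}$ be
independent centered real random variables. If
$\sum_{r}\E(X_{n,r}^{2})\to s^{2}<\infty$ and $\sum_{r}\E(|X_{n,r}|^{3})\to0$,
then $\sum_{r}X_{n,r}$ converges in distribution to $\mathcal{N}(0,s^{2})$. For
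$s^{2}>0$ this is Lyapunov's theorem (\textsc{Billingsley}~(1995),
Theorem~27.3). For $s^{2}=0$ it follows from Chebyshev's inequality.
\end{description}

\section*{References}

\begin{description}
\item Billingsley, P. (1995) \emph{Probability and Measure}, third edition,
Wiley, New York.

\item Deprins, D., Simar, L. and Tulkens, H. (1984) Measuring labor efficiency
in post offices. In \emph{The Performance of Public Enterprises: Concepts and
Measurements} (M. Marchand, P. Pestieau and H. Tulkens, eds.), North Holland,
Amsterdam.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique.
\emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris},
\textbf{XIII}, 191--200.

\item Girard, S. and Jacob, P. (2004) Extreme values and kernel estimates of
point processes boundaries. \emph{ESAIM: Probability and Statistics},
\textbf{8}, 150--168. arXiv:1103.5931.

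\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed
extreme value estimates of Poisson point processes boundaries. \emph{Journal of
Statistical Planning and Inference}, \textbf{135}, 433--460. Statements are
numbered as in arXiv:1103.5884.

\item Girard, S. and Menneteau, L. (2008) Smoothed extreme value estimators of
non-uniform point processes boundaries with application to star-shaped supports
estimation. \emph{Communications in Statistics -- Theory and Methods},
\textbf{37}, 881--897. Statements are numbered as in arXiv:1103.6112.

\item Korostelev, A. P. and Tsybakov, A. B. (1993) \emph{Minimax Theory of Image
Reconstruction}, Lecture Notes in Statistics, \textbf{82}, Springer, New York.

\item Last, G. and Penrose, M. (2017) \emph{Lectures on the Poisson Process},
Cambridge University Press, Cambridge.

\item Menneteau, L. (2008) Multidimensional limit theorems for smoothed extreme
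value estimates of point processes boundaries. \emph{ESAIM: Probability and
Statistics}, \textbf{12}, 273--307.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in
nonparametric boundary models. \emph{Bernoulli}, \textbf{23}, 1022--1055.
arXiv:1407.4229.
\end{description}

\end{document}
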